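# Stronger subproblems save at most a logarithmic factor of calls in two-block Lagrangean decomposition

Claude

*Autonomous unpublished manuscript*

Cutting plane methods solve the Lagrangean dual of a problem with $m$ linking constraints to high accuracy $\varepsilon$ with $O(m\log(1/\varepsilon))$ calls to subproblems whose costs are modified linearly. We ask whether fewer calls suffice if a subproblem can absorb an arbitrary convex penalty, chosen anew at every call. We consider two convex Lipschitz blocks that are accessed only through separate calls, with $m\ge200$ and $\varepsilon\le m^{-200}$. We prove that every randomized method needs $\Omega(m\log(1/\varepsilon)/\log m)$ calls, even if each call returns the exact minimizer with its value and gradient. The bound covers Benders subproblems, aggregated constraints, and proximal or alternating direction steps in adaptively chosen metrics. In a similar range of accuracy it also holds for cost splitting over two polytopes, when the subproblem solver is allowed any positive tolerance.

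*Key words:* Lagrangean relaxation, cost splitting, proximal oracle, randomized algorithm, lower bound.

## 1. Introduction

A decomposition method solves a large problem by calling solvers for its parts. Bertsimas and Orlin [2] showed that Vaidya's cutting plane algorithm [13] needs only $O(mL)$ such calls, where $m$ is the number of complicating constraints or variables and $L$ is the number of bits of accuracy. They applied this to Lagrangean relaxation, cost splitting and variable relaxation. In each case the master problem changes only the linear costs or the right-hand side of a subproblem.

Many subproblem solvers can do more. A flow algorithm can often handle convex costs, and a linear programming code can carry additional constraints. Several methods exploit this, among them constraint aggregation [7], progressive hedging [11] and the alternating direction method of multipliers [3]. It is natural to ask how far the bound of [2] could fall if the master were free to impose *any* convex penalty. If one of two blocks is known to the master, a single call suffices, since that block can serve as the penalty. The question is what happens when neither is known.

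In this paper we show that the saving is at most a factor $O(\log m)$. For two convex Lipschitz blocks, $m\ge200$ and $\varepsilon\le m^{-200}$, estimating the optimal value within $\varepsilon$ takes $\Omega(m\log(1/\varepsilon)/\log m)$ penalized calls. The method may be randomized and may compute without limit. Each call returns an exact minimizer, value and gradient.

Earlier lower bounds do not reach this setting. The bound $\Omega(m\log(1/\varepsilon))$ of Nemirovski and Yudin [10], proved for randomized methods by Braun, Guzmán and Pokutta [4], concerns local oracles, and a penalized call is not local. The closest result we know is that of Woodworth and Srebro [16], who allow the Euclidean proximal penalty. Their randomized construction needs a dimension roughly cubic in the number of calls. In dimension $m$ it therefore gives about $m^{1/3}$ calls, with no factor $\log(1/\varepsilon)$. Arjevani and Shamir [1] bound communication rounds under a structural restriction on the local computations. Bounds on the number of bits exchanged [9, 12, 15] do not apply to exact real answers.

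The difficulty is that the minimizer is chosen by a solver that sees its whole block. A cleverly shaped penalty might encode much of the block in the digits of that point. We show that the choice of the point only multiplies the posterior density by the absolute value of a polynomial of bounded degree. We then hide a linear system as the small difference of two large random matrices, one in each block. Such polynomials are almost insensitive to this difference.

Some ingredients are borrowed. The computation of densities along affine subspaces is familiar from optimal transport [6] and from the Kac–Rice formula. The idea that an unexplored Gaussian block can make a matrix nearly singular comes from Braverman, Hazan, Simchowitz and Woodworth [5], who used it for gradient queries. Additive masking is a common device in communication complexity, and nesting hard instances at decreasing scales goes back to [10].

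Section 2 develops the lower bound. Section 3 applies it to cost splitting and to other decomposition schemes. Section 4 records its limits.

## 2. The theoretical development of the lower bound

Vector norms are Euclidean and matrix norms are Frobenius norms. We write $\sigma(B)$ for the smallest singular value of a square matrix $B$.

### 2.1. Two blocks and their subproblems

Consider the problem

$$(\mathrm P)\qquad v=\operatorname{Min}\ f_1(z)+f_2(z)\quad\text{subject to}\quad z\in Z=[-1,1]^m .$$

One may think of $f_r(z)$ as the least cost at which block $r$ can give the value $z$ to the $m$ linked quantities. We call the pair $(f_1,f_2)$ *admissible* if each $f_r$ is convex and differentiable, with $0\le f_r\le1$ and $\|\nabla f_r\|\le1$ on $Z$.

A *call* specifies a block $r$ and a proper, lower semicontinuous, convex penalty $g:Z\to\mathbb R\cup\{+\infty\}$. It returns a solution $z$ of

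$$(\mathrm{SUB})\qquad \operatorname{Min}\ \psi(z,f_r(z))+g(z)\quad\text{subject to}\quad z\in Z,$$

together with $f_r(z)$ and $\nabla f_r(z)$. The main case is $\psi(z,s)=s$. For use in Section 3.1, we also let the call specify any convex $\psi:\mathbb R^{m+1}\to\mathbb R$ that has a locally Lipschitz gradient and satisfies $\inf\partial\psi/\partial s>0$. A method chooses each call as a measurable function of its random seed and the earlier answers.

Linear penalties give the upper bound of [2]. Since $f_1$ is 1-Lipschitz, $v$ is the minimum of $f_1(z)+f_2(z')+\|z-z'\|$ over $Z\times Z$. By the minimax theorem,

$$v=\operatorname*{Max}_{\|\lambda\|\le1}\Big[\operatorname*{Min}_{z\in Z}\big(f_1(z)+\lambda z\big)+\operatorname*{Min}_{z'\in Z}\big(f_2(z')-\lambda z'\big)\Big].\tag{1}$$

Two calls evaluate the bracket and give a supergradient $z-z'$ of norm at most $2\sqrt m$. Vaidya's algorithm then yields the following known bound.

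**Theorem 1** ([2, 13]). *For an admissible pair, $v$ can be computed within $\varepsilon$ with $O(m\log(m/\varepsilon))$ calls that use linear penalties.* □

### 2.2. Conditioning on an affine subspace

Let $\Omega$ be a Borel subset of an $n$-dimensional Euclidean affine space. Suppose that $\Omega$ is a disjoint union of affine subspaces of codimension $k$, which we call *leaves*. Suppose also that the orthogonal projector onto the direction of the leaf through a point is a locally Lipschitz function of that point in $\Omega$. We determine how Lebesgue measure splits along the leaves.

Every leaf is a graph over some coordinate subspace of dimension $n-k$. After dividing the leaves into finitely many Borel classes, we may assume that they are the sets

$$\{(s+E(s)w,\ w):\ w\in\mathbb R^{n-k}\},\qquad s\in S=\{s\in\mathbb R^k:(s,0)\in\Omega\}.$$

The matrix $E(s)$ is locally Lipschitz on $S$. After dividing $S$ into countably many Borel pieces, we may assume that $E$ is Lipschitz, and extend it to a Lipschitz map on $\mathbb R^k$.

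The map $(s,w)\mapsto(s+E(s)w,w)$ is locally Lipschitz, and it is a bijection from $S\times\mathbb R^{n-k}$ onto $\Omega$. By Rademacher's theorem, $E$ is differentiable at almost every $s$. For such $s$ the Jacobian of the map is

$$\det\big(I_k+\partial_s(E(s)w)\big).$$

This is a polynomial in $w$ of degree at most $k$, equal to 1 at $w=0$. Moreover, $w$ is an affine coordinate on the leaf. The change of variables formula for injective Lipschitz maps [8, Section 3.3] now gives:

**Lemma 2.** *Under the assumptions above, there are a $\sigma$-finite measure $\omega$ on the leaves and nonzero polynomials $p_L$ of degree at most $k$ such that, for every Borel $h\ge0$,*

$$\int_\Omega h=\int\Big(\int_L h\,|p_L|\Big)\,d\omega(L).\qquad\square$$

### 2.3. Polynomials under a large mask

Let $p_1,p_2$ be nonzero polynomials on a Euclidean space, with degrees summing to at most $d$. Let $U$ be a centered Gaussian vector with covariance $\Lambda^2I$, and put

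$$\Phi(b)=\mathbb E\,|p_1(U)\,p_2(U+b)|>0 .$$

We show that $\Phi$ varies slowly when $\Lambda$ is large. By scaling, it suffices to treat $\Lambda=1$.

We begin with a classical inequality of Nikolskii type. Let $h(t)=p(t)e^{-t^2/2}$, where $p$ is a complex polynomial of degree at most $d$. Then $h$ is a combination of the Hermite functions of orders $0,\dots,d$. These are orthogonal eigenfunctions of $-d^2/dt^2+t^2$ with eigenvalues at most $2d+1$. Hence $\|h'\|_2\le\sqrt{2d+1}\,\|h\|_2$, and

$$\|h\|_\infty^2\le\|h\|_2\|h'\|_2\le\sqrt{2d+1}\,\|h\|_\infty\|h\|_1 .$$

For any complex $a$, the real $t$ with $|t-a|\le1/(4\sqrt{2d+1})$ therefore carry at most half of $\|h\|_1$. It follows that

$$\int|h|\le8\sqrt{2d+1}\int|t-a|\,|h(t)|\,dt.\tag{2}$$

Fix $b$ and a unit vector $e$. On a line parallel to $e$, the polynomials $p_1$ and $p_2(\cdot+b)$ become polynomials $u_1(t)$ and $u_2(t)$. If $u_2\ne0$, then $u_2'=\sum_a u_2/(t-a)$, where $a$ runs over its complex roots with multiplicity. Apply (2) with $p=u_1u_2/(t-a)$, sum over the roots, and integrate over all lines parallel to $e$. This gives

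$$\mathbb E\,|p_1(U)\,\partial_ep_2(U+b)|\le8d\sqrt{2d+1}\;\Phi(b).$$

The left side bounds the rate of change of the locally Lipschitz function $\Phi$ in direction $e$. We have proved:

**Lemma 3.** *The function $\log\Phi$ is Lipschitz with constant $8d\sqrt{2d+1}/\Lambda$.* □

### 2.4. A pair of quadratic blocks

From now on $m\ge200$, and

$$q=\lfloor m/2\rfloor,\qquad T=\lfloor(q-1)/2\rfloor,\qquad \mu=q^{-32},\qquad\Lambda=q^5 .$$

For $z\in\mathbb R^m$, let $x$ and $y$ denote its first and second groups of $q$ coordinates. For a $q\times q$ matrix $M$ and $b\in\mathbb R^q$, define

$$Q_{M,b}(z)=\tfrac12\|y-Mx+b\|^2+\tfrac\mu2\|z\|^2 .$$

A *datum* $D=(A,B,c)$ consists of two $q\times q$ matrices and a vector in $\mathbb R^q$. We draw it with independent centered Gaussian entries. Those of $A$ have standard deviation $\Lambda$, and the others have standard deviation 1. The two blocks are $Q_r=Q_{M_r,b_r}$, where

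$$(M_1,b_1)=(A,0),\qquad(M_2,b_2)=(A+B,c).$$

The two residuals $y-M_rx+b_r$ differ by $Bx-c$. Minimizing $Q_1+Q_2$ thus amounts to solving $Bx=c$ approximately.

A *probe* of block $r$ is a locally Lipschitz map $\zeta$ from $q\times q$ matrices to $\mathbb R^m$ with the following property:

$$\text{if }Q_{M',b_r}\text{ and }Q_{M,b_r}\text{ have the same value and gradient at }\zeta(M),\text{ then }\zeta(M')=\zeta(M).\tag{3}$$

We will see in Section 2.6 that calls are probes. Consider a player who knows $c$ and plays $T$ rounds. In round $t$ the player chooses a block $r$ and a probe $\zeta$. The player then learns $z_t=\zeta(M_r)$ and the value and gradient of $Q_r$ at $z_t$. We bound the probability that the $x$-part $x_t$ of some $z_t$ nearly solves $Bx=c$.

*The posterior.* For subspaces $X,Y\subseteq\mathbb R^q$, let

$$V(X,Y)=\{\Delta:\ \Delta X=0,\ \Delta^{\mathsf T}Y=0\}.$$

We reveal more than the player is entitled to. The history after $t$ rounds will determine subspaces $X,Y$ of dimension at most $t$, and both cosets $\mathcal A_r=M_r+V(X,Y)$. We claim that, given this history, $(M_1,M_2)$ almost surely has a density on $\mathcal A_1\times\mathcal A_2$ proportional to

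$$\exp\Big(-\frac{\|M_1\|^2}{2\Lambda^2}-\frac{\|M_2-M_1\|^2}{2}\Big)\,|p_1(M_1)|\,|p_2(M_2)|.\tag{4}$$

Here $p_1,p_2$ are nonzero polynomials, depending on the history, whose degrees sum to at most $2qt$.

The claim holds for $t=0$ with $X=Y=\{0\}$. Suppose the next probe is $\zeta$, applied to block $r$. For $M\in\mathcal A_r$, let $x,y$ be the parts of $\zeta(M)$ and put $w=y-Mx+b_r$. Define

$$L(M)=M+V(X+\mathbb Rx,\ Y+\mathbb Rw).$$

If $M'\in L(M)$, then $M'x=Mx$ and $M'^{\mathsf T}w=M^{\mathsf T}w$. So $Q_{M',b_r}$ and $Q_{M,b_r}$ have the same value and gradient at $\zeta(M)$. By (3), $M'$ gives the same $x$ and $w$, and hence $L(M')=L(M)$. The sets $L(M)$ therefore partition $\mathcal A_r$, and the answer to the probe is constant on each of them.

Divide $\mathcal A_r$ into four Borel sets, according to whether $x\in X$ and whether $w\in Y$. Each is a union of leaves $L(M)$ with a common codimension, which is at most $2q$. On each, the direction of the leaf is locally Lipschitz in $M$, because $x$ and $w$ are.

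We now reveal $L(M_r)$. By Lemma 2 and Fubini's theorem, this restricts (4) to the leaf and multiplies it by $|p_L(M_r)|$, a factor that involves block $r$ only. We then add $x$ to $X$ and $w$ to $Y$, and reveal the new coset of the other matrix. The possible cosets are parallel, so this step only restricts the density. The claim follows by induction.

*Removing the polynomials.* After round $T$, the subspace $BX$ is known. We enlarge $Y$ to $Y+BX$ and reveal both cosets once more. This again only restricts (4). We now have

$$x_1,\dots,x_T\in X,\qquad BX\subseteq Y,\qquad \dim Y\le2T<q,$$

and the degrees of $p_1,p_2$ sum to at most $q^2$.

Let $\tilde A$ and $\tilde B$ be the orthogonal projections of $A$ and $B$ onto $V=V(X,Y)$. The history determines $A-\tilde A$ and $B-\tilde B$. Integrate (4) over $\tilde A$. The conditional density of $\tilde B$, relative to the standard Gaussian measure $\gamma$ on $V$, is then $\Phi/\int\Phi\,d\gamma$, with $\Phi$ as in Section 2.3. By Lemma 3, $\log\Phi$ is Lipschitz with constant

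$$\kappa=14q^3/\Lambda\le0.14/q .$$

Using $\|b\|\le q/2+\|b\|^2/(2q)$ and $\dim V\le q^2$, we obtain

$$\int e^{\kappa\|b\|}\,d\gamma(b)\le e^{\kappa q/2}(1-\kappa/q)^{-q^2/2}\le e^{1.5\kappa q}.$$

Consequently, on the set $\|\tilde B\|\le2q$, the conditional density relative to $\gamma$ is at least $e^{-3.5\kappa q}\ge1/2$.

*The matrix may still be nearly singular.* We next show that, for almost every history and every $0<\delta\le1$,

$$\Pr\{\sigma(B)\le\delta\mid\text{history}\}\ge\delta/6.\tag{5}$$

Let $k=q-\dim Y\ge1$. The history determines the subspace $\{u:Bu\perp Y\}$, which has dimension at least $k$. Choose a $k$-dimensional subspace $W$ of it.

If $W$ contains a nonzero $u\in X$, then $Bu\in Y\cap Y^\perp$. In that case $B$ is singular and (5) holds.

Otherwise the projection $W'$ of $W$ onto $X^\perp$ has dimension $k$. Let $u\in W$ have projection $u'$. Since $Bu\perp Y$ and $BX\subseteq Y$, we have $Bu=\tilde Bu'$. Also $\|u\|\ge\|u'\|$. Hence $\sigma(B)$ is at most the smallest singular value of $\tilde B$ regarded as a map $W'\to Y^\perp$.

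Under $\gamma$, this map is a $k\times k$ standard Gaussian matrix in orthonormal bases. Its smallest singular value is at most $|\theta|$, where $\theta$ is the component of its last column normal to the other columns. The variable $\theta$ is standard normal. It is independent of $\|\tilde B\|^2-\theta^2$, whose mean is at most $q^2-1$. By Markov's inequality,

$$\gamma\{|\theta|\le\delta,\ \|\tilde B\|\le2q\}\ge0.48\,\delta\cdot\tfrac34\ge\delta/3 .$$

The density bound $1/2$ now gives (5).

*Conclusion.* If $\sigma(B)\le\delta$, then some column of $B$ is within $\delta\sqrt q$ of the span of the others. Before any conditioning, therefore,

$$\Pr\{\sigma(B)\le\delta\}\le q^{3/2}\delta.\tag{6}$$

Let $\mathcal S$ be the event that $\|Bx_t-c\|\le s$ and $\|x_t\|\le K$ for some $t\le T$. The history determines whether $\mathcal S$ occurs. Let $u$ be a unit left singular vector of $B$ for $\sigma(B)$. If $\mathcal S$ occurs and $\sigma(B)\le\delta$, then $|u\cdot c|\le\delta K+s$. Since $c$ is a standard Gaussian vector independent of $B$, (5) and (6) give

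$$\frac\delta6\Pr\{\mathcal S\}\le\Pr\{\mathcal S,\ \sigma(B)\le\delta\}\le q^{3/2}\delta\,(\delta K+s).$$

Divide by $\delta$, let $\delta\to0$, and then let $K\to\infty$. We arrive at:

**Theorem 4.** *For every strategy of the player and every $s>0$, the probability that $\|Bx_t-c\|\le s$ for some $t\le T$ is at most $6q^{3/2}s$.* □

### 2.5. Hiding one problem inside another

To gain the factor $\log(1/\varepsilon)$, we place a new problem in a small ball around the solution of the previous one. Put

$$R=q^{12},\quad H=q^{15},\quad\eta=q^{-6},\quad\rho=q^{-42},\quad\beta=q^{-132},\quad\alpha=\mu\eta^2/24 .$$

Call a datum *good* if

$$\|A\|\le q^7,\qquad\|B\|\le q^2,\qquad\|c\|\le q,\qquad\sigma(B)\ge q^{-3}.$$

By Markov's inequality and (6), a datum is good with probability at least $1/2$. For a good datum,

$$\mu I\preceq\nabla^2Q_r\preceq HI,\qquad0\le Q_r(z)\le H(1+\|z\|^2).$$

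Let $z^*$ minimize $Q_1+Q_2$. Consider the point with $x=B^{-1}c$, $y=Ax$ and any remaining coordinate zero. It has norm at most $R$, and both residuals vanish there. Since $Q_1+Q_2\ge\frac14\|Bx-c\|^2+\mu\|z\|^2$ everywhere, comparison with this point gives $\|z^*\|\le R$ and $\|Bx^*-c\|\le2q^{-4}$. Hence

$$\|z-z^*\|\le\eta\quad\text{implies}\quad\|Bx-c\|\le3q^{-4}.\tag{7}$$

We use the smoothed maximum

$$\operatorname{smax}(a,b)=\tfrac12\big(a+b+\chi(a-b)\big),$$

where $\chi(t)=|t|$ for $|t|\ge\alpha$ and $\chi(t)=(t^2+\alpha^2)/(2\alpha)$ otherwise. This function is convex, is nondecreasing in each argument, and has a Lipschitz gradient. It lies between $\max(a,b)$ and $\max(a,b)+\alpha/4$, and it equals the maximum when $|a-b|\ge\alpha$. Adding the same number to both arguments adds that number to its value. Therefore the smoothed maximum of two strongly convex functions is strongly convex, with the smaller of the two moduli.

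Let $\mathcal C$ be the class of pairs $G=(G_1,G_2)$ of functions on $\mathbb R^m$ with the following properties:

- each $G_r$ is strongly convex and has a locally Lipschitz gradient;
- $0\le G_r(z)\le2H(1+\|z\|^2)$;
- the minimizer of $G_1+G_2$ has norm at most $2R$.

The pair $(Q_1,Q_2)$ of a good datum $D$ belongs to $\mathcal C$. Let $\ell_r$ be the affine function tangent to $Q_r$ at $z^*$. Then $\ell_1+\ell_2$ is the constant $Q^*=\min(Q_1+Q_2)$. Define a new pair $D\circ G$ by

$$(D\circ G)_r(z)=\operatorname{smax}\Big(Q_r(z),\ \ell_r(z)+2\alpha+\beta\,G_r\big((z-z^*)/\rho\big)\Big).\tag{8}$$

Suppose $G\in\mathcal C$ and write $t=\|z-z^*\|$. Since $2H\beta/\rho^2\le\mu/4$, we have

$$0\le\beta\,G_r\big((z-z^*)/\rho\big)\le\tfrac\mu4(\rho^2+t^2),\qquad\tfrac\mu2t^2\le Q_r(z)-\ell_r(z)\le\tfrac H2t^2 .$$

These inequalities have three consequences.

- If $t\ge\eta$, the first argument in (8) exceeds the second by at least $\frac\mu4(\eta^2-\rho^2)-2\alpha\ge\alpha$.
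- If $t\le2R\rho$, the second exceeds the first by at least $2\alpha-2HR^2\rho^2\ge\alpha$.
- Everywhere, $Q_r\le(D\circ G)_r\le Q_r+1$.

It follows that the sum of the two functions (8) is at least $Q^*+4\alpha+\beta(G_1+G_2)((z-z^*)/\rho)$, with equality when $t\le2R\rho$. This lower bound attains its minimum in that ball, at a point of norm at most $2R$. In summary:

**Lemma 5.** *If $D$ is good and $G\in\mathcal C$, then $D\circ G\in\mathcal C$. Moreover, $(D\circ G)_r(z)=Q_r(z)$ whenever $\|z-z^*\|\ge\eta$, and*

$$\min\big[(D\circ G)_1+(D\circ G)_2\big]=Q^*+4\alpha+\beta\min[G_1+G_2].\qquad\square$$

### 2.6. The lower bound

Let $0<\varepsilon\le m^{-200}$, and put

$$l=\frac{\log(1/\varepsilon)}{\log q}\ge200,\qquad J=\Big\lfloor\frac{l-42}{132}\Big\rfloor\ge\frac l{335}.$$

Draw independent data $D_1,\dots,D_J$, each conditioned to be good, and an independent fair bit $\xi$. Let $G^\xi$ be the pair whose two members equal $\frac12\|z\|^2+\xi$. Define

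$$F=D_1\circ(D_2\circ\cdots(D_J\circ G^\xi)),\qquad f_r(z)=q^{-41}F_r(2Rz).$$

By Lemma 5, $F\in\mathcal C$. On the ball of radius $2\sqrt m$ we therefore have $0\le f_r\le34q^{-41}HR^2m\le1$. Convexity then gives $\|\nabla f_r\|\le1$ on $Z$, so the pair is admissible.

The minimizer of $f_1+f_2$ lies in $Z$. By Lemma 5, changing $\xi$ changes $v$ by $2q^{-41}\beta^J>2\varepsilon$. No estimate is thus correct for both values of $\xi$.

After rescaling $\psi$ and $g$, a call to $f_r$ is a call to $F_r$ on the cube $2RZ$. We work in that scale.

*Truncations.* Let $z_j^*$ be the minimizer associated with $D_j$. Define affine maps $\Pi_j$ and closed balls $\mathcal B_j$ by

$$\Pi_1(z)=z,\qquad\Pi_{j+1}(z)=\Pi_j(z_j^*+\rho z),\qquad\mathcal B_j=\Pi_j\{z:\|z-z_j^*\|\le\eta\}.$$

Since $\rho(R+\eta)\le\eta$, we have $\mathcal B_{j+1}\subseteq\mathcal B_j$. Let $F^j$ be obtained by applying $D_1\circ\cdots\circ D_{j-1}$ to the quadratic pair of $D_j$. By Lemma 5, both $F$ and $F^{j+1}$ (when $j<J$) agree with $F^j$ outside $\mathcal B_j$.

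*Calls are probes.* Fix $D_1,\dots,D_{j-1}$ and the vector $c$ of $D_j$, and consider a call to block $r$ of $F^j$. Replace the matrix $M_r$ of $D_j$ by an arbitrary matrix $M$. Formula (8) remains meaningful, and the objective of the call is $E_M+g$, where

$$E_M(z)=\Psi\big(z,\ Q_{M,b_r}(\Pi_j^{-1}z)\big).$$

Here $\Psi$ does not depend on $M$ and has a locally Lipschitz gradient.

The function $F_r^j$ is strongly convex with a modulus independent of $M$. Put $\nu=\inf\partial\psi/\partial s>0$. Then $\psi(z,s)-\nu s$ is convex and nondecreasing in $s$, so $E_M-\nu F_r^j$ is convex. Hence $E_M$ is also strongly convex, with a modulus $\nu_0>0$ independent of $M$. The unique minimizer $z=z(M)$ is characterized by

$$\nabla E_M(z)\cdot(u-z)+g(u)-g(z)\ge0\qquad\text{for all }u\in2RZ.\tag{9}$$

Adding the inequalities (9) for two matrices $M,M'$ gives

$$\nu_0\|z(M)-z(M')\|\le\max_{u\in2RZ}\|\nabla E_M(u)-\nabla E_{M'}(u)\|.$$

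So $z(M)$ is locally Lipschitz. Condition (9) involves $M$ only through the value and gradient of $Q_{M,b_r}$ at $\Pi_j^{-1}z$. Therefore $\zeta(M)=\Pi_j^{-1}z(M)$ satisfies (3) and is a probe. The answer to this probe determines the answer to the call.

*Counting.* Fix the random seed of a method that makes at most $JT/2$ calls, and let it make dummy calls after it stops. Put $\tau_0=1$. For $j\ge1$, let $\tau_j$ be the index of the first call that returns a point of $\mathcal B_j$ when the method is run on $F^j$. Set $\tau_j=\infty$ if there is no such call. This index depends only on $D_1,\dots,D_j$.

By (9), an answer for $F^j$ that lies outside $\mathcal B_j$ is also the answer for $F$ and for $F^{j+1}$. These runs therefore agree until call $\tau_j$ has been specified. In particular, $\tau_{j+1}\ge\tau_j$.

Call level $j$ *short* if $\tau_{j-1}<\infty$ and $\tau_j<\tau_{j-1}+T$. Given $D_1,\dots,D_{j-1}$, the $T$ calls to $F^j$ starting with call $\tau_{j-1}$ define a strategy for the game of Section 2.4 with datum $D_j$. We extend this strategy arbitrarily to histories that no good datum produces.

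If level $j$ is short, then by (7) the strategy finds an $x_t$ with $\|Bx_t-c\|\le3q^{-4}$. Conditioning on a good datum at most doubles probabilities. Theorem 4 thus gives

$$\Pr\{\text{level }j\text{ is short}\}\le36\,q^{-5/2}<1/100 .$$

By Markov's inequality, with probability at least $49/50$ at most $J/2$ levels are short. In that event $\tau_J>JT/2$, and the run on $F$ is the same for both values of $\xi$. The method therefore succeeds with probability at most $1/2+1/50$. This remains true after averaging over the seed. Since $T\ge m/5$, we have $JT/2\ge ml/3350$, and we obtain our main result.

**Theorem 6.** *Let $m\ge200$ and $0<\varepsilon\le m^{-200}$. Suppose that a randomized method, for every admissible pair, estimates $v$ within $\varepsilon$ with probability at least $2/3$. Then in the worst case it makes more than*

$$\frac{m\log(1/\varepsilon)}{3400\log m}$$

*calls to* (SUB). *This holds even if $f_1,f_2$ are strongly convex with Lipschitz gradients on $Z$ and all answers are exact.* □

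**Remarks.** 1. The same bound, less two calls, holds for finding an $\varepsilon$-optimal solution of (P) or $\varepsilon$-optimal multipliers in (1). In either case two further calls give an $\varepsilon$-estimate of $v$.

2. We placed no restriction on the smoothness, conditioning or description length of $g$. None of these enters the degree bound in (4).

### 2.7. Summary of bounds

Table 1 compares the bounds for randomized methods when $\varepsilon\le m^{-200}$.

**Table 1.** Number of calls for $m$ linked quantities

| Subproblem | Bound | Source |
|---|---|---|
| Linear penalty | $O(m\log(1/\varepsilon))$ | [2, 13] |
| Local oracle | $\Omega(m\log(1/\varepsilon))$ | [4, 10] |
| Euclidean proximal penalty | $\Omega(m^{1/3})$, up to logarithms | [16] |
| Any convex penalty | $\Omega(m\log(1/\varepsilon)/\log m)$ | Theorem 6 |

## 3. Applications

### 3.1. Cost splitting over two polytopes

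Consider the problem of [2, Section 2.3] with two polytopes $S_1,S_2\subseteq[-1,1]^n$ that intersect:

$$\operatorname{Min}\ cx\quad\text{subject to}\quad x\in S_1\cap S_2 .$$

Cost splitting optimizes linear functions over each $S_r$. Suppose instead that we have a *$\delta$-solver* for each polytope. Given any convex 1-Lipschitz function $G$, it returns a point of $S_r$ at which $G$ is within $\delta$ of its minimum over $S_r$. We reduce (P) to this problem.

Let $m=n-2$, let $(f_1,f_2)$ be admissible, and put $\theta=\min(\delta/4,\varepsilon/2)$. Let $\hat f_r$ be the maximum of zero and the tangent planes of $f_r$ at a finite $\theta/2$-net of $Z$. Then $f_r-\theta\le\hat f_r\le f_r$ on $Z$. Define

$$S_r=\{(z,t_1,t_2)\in Z\times[0,1]^2:\ t_r\ge\hat f_r(z)\},\qquad c=(0,1,1).$$

The optimal value lies between $v-\varepsilon$ and $v$. An $\varepsilon$-estimate of it is therefore a $2\varepsilon$-estimate of $v$.

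It remains to implement a $\delta$-solver with one call. Given $G$ and $r$, put

$$\Gamma(z,s)=\operatorname{Min}\big\{G(z',t)+\|z-z'\|+\max(0,s-t_r):\ z'\in Z,\ t\in[0,1]^2\big\}.$$

This function is convex, nondecreasing in $s$, and 1-Lipschitz in each of $z$ and $s$. Since $G$ is 1-Lipschitz, for $z\in Z$ and $s\in[0,1]$ it equals

$$\operatorname{Min}\{G(z,t):\ t\in[0,1]^2,\ t_r\ge s\}.\tag{10}$$

Mollify $\Gamma$ with uniform error at most $\theta$, add $\theta s$, and call the result $\psi$. Make the call (SUB) with this $\psi$ and $g=0$, obtaining $z$ and $f_r(z)$. Return $(z,t)$, where $t$ attains (10) for $s=f_r(z)$. This point lies in $S_r$. For every $z'\in Z$,

$$G(z,t)=\Gamma(z,f_r(z))\le\Gamma(z',f_r(z'))+3\theta\le\Gamma(z',\hat f_r(z'))+4\theta .$$

The minimum of $\Gamma(z',\hat f_r(z'))$ over $Z$ is the minimum of $G$ over $S_r$. We have thus built a $\delta$-solver, and Theorem 6 gives:

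**Theorem 7.** *Let $n\ge202$, $0<\varepsilon\le n^{-201}$ and $\delta>0$. Suppose that a randomized method, for $c=(0,\dots,0,1,1)$, all intersecting polytopes $S_1,S_2\subseteq[-1,1]^n$ and all $\delta$-solvers, estimates the optimal value within $\varepsilon$ with probability at least $2/3$. Then in the worst case it makes $\Omega(n\log(1/\varepsilon)/\log n)$ calls. The implied constant does not depend on $\delta$.* □

For comparison, (1) also holds for the functions $\hat f_r$. Ordinary cost splitting therefore solves these instances with $O(n\log(1/\varepsilon))$ exact linear optimizations.

### 3.2. Other decomposition schemes

Table 2 lists subproblems that are calls in the sense of Section 2.1. Under the hypotheses of Theorem 6, its bound applies to any combination of them, however their parameters are adapted from call to call.

**Table 2.** Subproblems and their penalties

| Subproblem | Penalty $g(z)$ |
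|---|---|
| Lagrangean or Dantzig–Wolfe | $\lambda z$ |
| Benders | indicator of a point |
| Retained or aggregated linking constraints | $\lambda z$ plus the indicator of $\{Cz=d\}$ |
| Alternating direction step in any metric | $\lambda z+\frac12(z-z_0)^{\mathsf T}W(z-z_0)$, with $W\succeq0$ |
| One block against a model of the other | any convex model, barrier or trust region |

In particular, the bound covers cross decomposition [14], which alternates the first two rows. Problem (P) is also a convex two-stage stochastic program with two scenarios and $m$ first-stage variables. Hence no rule for adapting the penalties of progressive hedging [11] can improve on the worst-case number of subproblem calls in Theorem 1 by more than a factor $O(\log m)$, in the stated range of $\varepsilon$.

## 4. Concluding remarks

For two separately solved convex blocks and high accuracy, the number of calls in [2] is optimal up to a factor $O(\log m)$, whatever convex penalties the subproblems accept. We do not know whether this factor can be gained by an algorithm or removed from the lower bound. It arises because each level of our construction spends a polynomial factor in accuracy. We made no attempt to reduce the exponent 200.

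The results count black-box calls, so they give no bound on the running time for explicitly given problems. They do not cover solvers that return a Hessian or an entire optimal basis. For polytopes we needed a positive tolerance, although an arbitrarily small one. Whether randomized methods can profit from exact penalized solutions over polytopes remains open.
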